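# Sparsity and efficiency in median regression with Lasso-type penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** The differentially penalized $L_1$ estimator is usually tuned to imitate an oracle that deletes the irrelevant variables. We ask how much better it can estimate a fixed number of relevant coefficients if it may retain irrelevant ones. The errors are i.i.d. with a positive density and finite Fisher information. For nonrandom penalties, we prove an information inequality that places no restriction on the number or the values of the irrelevant covariates. For symmetric errors with a nondecreasing log-concave hazard, such as the normal and the logistic, and bounded relevant covariates, the bound is asymptotically attained by specially constructed irrelevant covariates. With equal leverages, the best fit retaining $\kappa n$ variables then has exactly the information of a sample censored outside its central fraction $\kappa$. Two further results assume a finite error mean. A fit with $o(n)$ variables, and penalties $o(n)$ on the relevant ones, cannot asymptotically improve on the oracle; this extends to regular multi-stage procedures under a bound on the number of candidate models. With an intercept and no penalty, full efficiency is attainable if and only if the errors are normal or double exponential.

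**Keywords** Median regression · Lasso · Oracle property · Information inequality · Censoring · Convolution theorem

## 1 Introduction

In the linear model, penalized least absolute deviation (LAD) methods are commonly judged against the LAD estimator that knows which variables matter. Write the true model as

$$Y_i=x_i^T\beta_0+e_i,\qquad 1\le i\le n, \tag{1}$$

where all $s$ components of $\beta_0$ are nonzero and the errors are i.i.d. with median zero, distribution function $F$ and density $f$. Each observation also carries a $q$-vector $z_i$ of irrelevant covariates. The differentially penalized $L_1$ estimator $(\hat\beta,\hat\theta)$ of Xu and Ying (2010) minimizes

$$\sum_{i=1}^n|Y_i-x_i^T\beta-z_i^T\theta|+\sum_{j=1}^s\mu_j|\beta_j|+\sum_{j=1}^q\lambda_j|\theta_j|. \tag{2}$$

Xu and Ying take the ideal tuning to be small $\mu_j$ and large $\lambda_j$. For fixed $q$, they show that such tuning gives the oracle property of Fan and Li (2001); see also Zou (2006) and Wang et al. (2007). That is, $\hat\theta=0$ with probability tending to one, and $\hat\beta$ behaves like the LAD estimator $\hat\beta^{\rm or}$ computed from the $x_i$ alone.

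This ideal can be beaten. Suppose that the irrelevant columns form a basis of the orthogonal complement of the relevant ones, and that nothing is penalized. Then (2) interpolates the data and $\hat\beta$ is the least squares estimator, whose asymptotic variance under normal errors is $2/\pi$ times the oracle's. The price is a model with $n$ variables. It is natural to ask what lies in between. *Over all irrelevant covariates and all penalties, how efficient can $\hat\beta$ be when the fit has a given number $d$ of nonzero coefficients?*

Later work on (2) has concentrated on approaching the oracle when $q$ is large. Belloni and Chernozhukov (2011) and Wang (2013) obtained near-oracle rates. Fan et al. (2014) proved the oracle property under conditions on $q$ and on the correlations between the two groups of covariates. They noted that the oracle attains the semiparametric bound of Newey and Powell (1990). As the example shows, that bound does not limit what (2) can do at a given error law. Efficiency has also been sought by changing the loss (Zou and Yuan 2008; Feng et al. 2024).

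The closest results concern random designs. For Gaussian designs with dimension proportional to $n$, El Karoui et al. (2013), Bradic (2015) and Donoho and Montanari (2016) computed the risks of robust estimators, and found that the other covariates alter the effective score. Shamir (2022) described a related effect for interpolating predictors. These works evaluate given estimators on particular design distributions. We know of no earlier sharp efficiency bound for (2) in terms of model size that holds for all irrelevant covariates.

In the present paper we obtain such a bound. Let $J(\kappa)$ be the Fisher information for location in an error that is recorded exactly in the central fraction $\kappa$ of its distribution, and otherwise only as "low" or "high". Suppose that $f$ is symmetric, with finite Fisher information and a nondecreasing log-concave hazard. In the location model with an unpenalized intercept, our bound reads

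$$E(\hat\beta-\beta_0)^2\ \ge\ \frac1{nJ(Ed/n)}\ \ge\ \frac1{4f(0)^2(n+Ed)}. \tag{3}$$

It holds for every $n$, every $q$, and all nonrandom $z_i$ and $\lambda_j$. Since the oracle has asymptotic variance $1/\{4f(0)^2n\}$, a retained variable is worth at most one additional observation. We also show that the first inequality is asymptotically sharp at every limiting value of $Ed/n$.

The paper proceeds as follows. In Sect. 2, we give the conditions and show that a penalized $L_1$ fit is a censored sample. In Sect. 3, the information inequality is proved and shown to be attained. In Sect. 4, we prove a convolution theorem for sparse procedures, including multi-stage ones, and find the error laws for which an unpenalized fit can be efficient. The bound is evaluated in Sect. 5.

## 2 The penalized fit as a censored sample

Let $X$ and $Z$ be the nonrandom matrices with rows $x_i^T$ and $z_i^T$, and put $p=s+q$. We allow $\mu_j\in[0,\infty)$ and $\lambda_j\in[0,\infty]$, where $\lambda_j=\infty$ forces $\theta_j=0$. The unpenalized columns are always assumed linearly independent. The minimizers of (2) then form a compact convex set, and *the fit* is its lexicographically smallest point. Write $\hat Y$ for the fitted values and $m=\hat Y-X\beta_0$, so that the residuals are $e_i-m_i$.

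We use the following conditions.

**(C.1)** The errors are i.i.d. with median zero. The density $f$ is positive and absolutely continuous on $\mathbb R$, and $\psi=-f'/f$ satisfies $\mathcal I=E\psi(e_1)^2<\infty$.

**(C.2)** The dimension $s$ and the vector $\beta_0$ are fixed, the $x_i$ are uniformly bounded, and $X^TX/n\to V$, a positive definite matrix.

Put $\bar F=1-F$, $\operatorname{sgn}(0)=0$ and $[t]_c=\max\{-c,\min(t,c)\}$. Scalar functions act on vectors coordinatewise, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_{-i}$ denotes the errors other than $e_i$. Since $f'$ is integrable, every bounded measurable $\Phi$ and every $v\in\mathbb R^n$ satisfy

$$\frac{\mathrm d}{\mathrm dt}E\Phi(e+tv)\Big|_{t=0}=E\{\Phi(e)\,v^T\psi(e)\}. \tag{4}$$

The first proposition collects basic properties of the fit. Part (i) goes back to Koenker and Bassett (1978) in the unpenalized case. For part (iii), see also Li and Zhu (2008).

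**Proposition 1** *Under* (C.1), *with nonrandom penalties, the following hold.*

(i) *If $\operatorname{sgn}(Y_i'-\hat Y_i)=\operatorname{sgn}(Y_i-\hat Y_i)$ for all $i$, then $Y'$ and $Y$ give the same fit.*

(ii) *There are $-\infty\le a_i\le b_i\le\infty$, depending only on $e_{-i}$, such that $m_i=\max\{a_i,\min(e_i,b_i)\}$.*

(iii) *Almost surely, the number of zero residuals equals the number $d$ of nonzero coefficients.*

(iv) *Replacing $Y$ by $Y+Xt$ changes the fit to $(\hat\beta+t,\hat\theta)$, provided that $\hat\beta_j(\hat\beta_j+t_j)>0$ whenever $\mu_j>0$.*

*Proof* A point is the lexicographically smallest minimizer of a convex function as soon as it has this property in a neighborhood, because any better point can be approached along a segment. In (i), the two criteria differ by a constant near the fit. In (iv), they do so after a translation. This proves both parts.

For (ii), fix $e_{-i}$. If some value of $e_i$ gives a positive residual, with $m_i=b$, then by (i) every value in $(b,\infty)$ gives the same fit. Any two such half-lines intersect. Hence the values giving a positive residual form a single half-line $(b_i,\infty)$, possibly empty, on which $m_i=b_i$. Negative residuals are treated in the same way, and $m_i=e_i$ elsewhere.

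For (iii), let $\mathcal E$ index the zero residuals. If $|\mathcal E|>d$, then $Y_{\mathcal E}$ lies in one of finitely many proper subspaces, which has probability zero. If $|\mathcal E|<d$, some nonzero direction supported on the nonzero coefficients keeps these residuals at zero. Near the fit, the criterion is affine along this direction, and hence constant. This contradicts lexicographic minimality. □

A *$K$-stage procedure* computes $K$ fits in turn. The penalties at each stage may be any measurable functions of the coefficients and residual signs of the earlier stages. Let $T$ record the coefficients and residual signs of all stages, and let $m^{(r)}$ be the vector $m$ at stage $r$. Define

$$C_i=\{t:\operatorname{sgn}(t-m_i^{(r)})=\operatorname{sgn}(e_i-m_i^{(r)}),\ 1\le r\le K\}.$$

This is a point or an open interval, and for given $\beta_0$ it is determined by $T$. Although the $C_i$ depend on the whole sample, they behave like fixed censoring sets. This is an instance of coarsening at random (Heitjan and Rubin 1991).

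**Proposition 2** *Under* (C.1), *the conditional law of $e_i$ given $(T,e_{-i})$ is $F$ conditioned on $C_i$, understood as a point mass when $C_i$ is a point. Consequently, the errors are independent given $T$, and the variables*

$$\xi_i=E\{\psi(e_i)\mid T\}$$

*are uncorrelated and satisfy $E(\xi_i\mid e_{-i})=0$.*

*Proof* Fix $e_{-i}$. By Proposition 1(i) and induction on the stages, moving $e_i$ within $C_i$ leaves $T$ unchanged. Conversely, two values of $e_i$ with the same $T$ have the same set $C_i$, and both belong to it. Thus the level sets of $e_i\mapsto T$ are exactly the sets $C_i$. Countably many are open intervals and the rest are points, which gives the conditional law.

This law depends only on $T$, so the errors are conditionally independent and $\xi_i=E\{\psi(e_i)\mid T,e_{-i}\}$. Therefore $E(\xi_i\mid e_{-i})=E\psi(e_i)=0$, and $E\xi_i\xi_j=E\psi(e_i)\psi(e_j)=0$ for $i\ne j$. □

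## 3 Information bound and its attainment

### 3.1 Lower bound

For an error observed exactly only in $[a,b]$, the location score $\psi_{a,b}$ equals $\psi$ on $[a,b]$, $-f(a)/F(a)$ below $a$, and $f(b)/\bar F(b)$ above $b$. The last two values are the means of $\psi$ over the two tails. The corresponding information is

$$\mathcal I(a,b)=E\psi_{a,b}(e_1)^2=\frac{f(a)^2}{F(a)}+\int_a^b\psi^2f+\frac{f(b)^2}{\bar F(b)},$$

where a term at an infinite endpoint is zero. Define

$$J(\kappa)=\mathcal I\Big(F^{-1}\big(\tfrac{1-\kappa}2\big),\,F^{-1}\big(\tfrac{1+\kappa}2\big)\Big),\qquad 0\le\kappa\le1 .$$

This function is nondecreasing, with $J(0)=4f(0)^2$ and $J(1)=\mathcal I$. Let $\bar J$ be the smallest concave function on $[0,1]$ such that $\mathcal I(a,b)\le\bar J\{F(b)-F(a)\}$ for all $a\le b$. Then $J\le\bar J\le\mathcal I$.

**Theorem 1** *(Information inequality) Assume* (C.1), *and let $Z$ and the penalties be arbitrary but nonrandom. Let $\kappa_i=P(\hat Y_i=Y_i)$, so that $\sum_i\kappa_i=Ed$, and put*

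$$M_n=\sum_{i=1}^n\bar J(\kappa_i)\,x_ix_i^T .$$

(a) *If all $\mu_j=0$, then $E\{u^T(\hat\beta-\beta_0)\}^2\ge u^TM_n^{-1}u$ for every $n$ and every $u\in\mathbb R^s$.*

(b) *For any $\mu_j$, if* (C.2) *holds, $M_n/n\to M$, and $\sqrt n(\hat\beta-\beta_0)\to W$ in distribution, then $E(u^TW)^2\ge u^TM^{-1}u$ for every $u$.*

*Proof* Put $W_n=\sqrt n(\hat\beta-\beta_0)$, and let $\varphi$ be a $C^1$ function on $\mathbb R^s$ with compact support. In case (b), take $n$ so large that $\beta_0+n^{-1/2}\operatorname{supp}\varphi$ lies in the open orthant containing $\beta_0$.

For all small $t$, replacing $e$ by $e+Xt/\sqrt n$ changes $\varphi(W_n)$ to $\varphi(W_n+t)$. Indeed, Proposition 1(iv) applies, in one direction or the other, whenever either the new value or $\varphi(W_n+t)$ is nonzero. By (4), and because $W_n$ is a function of $T$,

$$E\nabla\varphi(W_n)=n^{-1/2}E\Big\{\varphi(W_n)\sum_ix_i\psi(e_i)\Big\}=n^{-1/2}E\Big\{\varphi(W_n)\sum_ix_i\xi_i\Big\}.$$

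Propositions 1(ii) and 2 give $\xi_i=\psi_{a_i,b_i}(e_i)$, where $(a_i,b_i)$ is independent of $e_i$ and $E\{F(b_i)-F(a_i)\}=\kappa_i$. By Jensen's inequality,

$$E\xi_i^2=E\,\mathcal I(a_i,b_i)\le\bar J(\kappa_i).$$

Since the $\xi_i$ are uncorrelated, the Cauchy–Schwarz inequality gives, for every $v$,

$$\{E\,v^T\nabla\varphi(W_n)\}^2\le n^{-1}v^TM_nv\;E\varphi(W_n)^2. \tag{5}$$

For (a), take $\varphi(w)=(u^Tw)\zeta(w/R)$, where $0\le\zeta\le1$ is smooth, has compact support and equals one near zero. As $R\to\infty$, $\nabla\varphi$ stays uniformly bounded and tends to $u$. Hence $(u^Tv)^2\le n^{-1}v^TM_nv\,E(u^TW_n)^2$, and we take $v=M_n^{-1}u$. For (b), first let $n\to\infty$ in (5), and then argue in the same way. □

The function $\bar J$ is explicit when the center of the distribution is its most informative part, a matter raised by Tukey (1965). The following condition ensures this.

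**(C.3)** The density $f$ is symmetric, and its hazard $h=f/\bar F$ is nondecreasing and log-concave.

The proof below uses the hazard representation of Fisher information due to Efron and Johnstone (1990).

**Proposition 3** *Under* (C.1) *and* (C.3), *$\bar J=J$ and $J(\kappa)\le4f(0)^2(1+\kappa)$.*

*Proof* For $t=\bar F(b)$, put

$$\ell(t)=\int_b^\infty\psi^2f-\frac{f(b)^2}{\bar F(b)}=\int_b^\infty(h-\psi)^2f .$$

The two expressions agree because they vanish at $b=\infty$ and have the same derivative. Symmetry alone gives

$$\mathcal I(a,b)=\mathcal I-\ell\{F(a)\}-\ell\{\bar F(b)\},\qquad J(\kappa)=\mathcal I-2\ell\big(\tfrac{1-\kappa}2\big). \tag{6}$$

Now $h-\psi=(\log h)'$ is nonnegative and nonincreasing. Thus $\ell'(t)=(h-\psi)^2(b)$ is nondecreasing in $t$, and $\ell$ is convex. By (6), $J$ is concave and $\mathcal I(a,b)\le J\{F(b)-F(a)\}$. Hence $\bar J=J$.

For almost all $0<b'<b$, monotonicity and the oddness of $\psi$ give

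$$0\le(h-\psi)(b)\le\tfrac12\{h(b')+h(-b')\}.$$

Letting $b'\downarrow0$ shows that $J'\le h(0)^2=4f(0)^2$. □

Theorem 1(a), Proposition 3 and the concavity of $J$ prove (3).

### 3.2 Attainment

**Theorem 2** *(Attainment) Assume* (C.1)–(C.2), *that $f$ is symmetric, and that $E|e_1|^\alpha<\infty$ for some $\alpha>0$. Let $\kappa_{ni}\in[0,1]$ satisfy $n^{-1}\sum_iJ(\kappa_{ni})x_ix_i^T\to M$, and let $q_n/n\to\infty$. Then there are nonrandom $n\times q_n$ matrices $Z$ and nonrandom penalties, with all $\mu_j=0$, such that*

$$Ed\le\sum_{i=1}^n\kappa_{ni}+o(n)\qquad\text{and}\qquad\sqrt n(\hat\beta-\beta_0)\to N(0,M^{-1}).$$

*The matrices and penalties depend on $f$, $X$ and the $\kappa_{ni}$, but not on $\beta_0$.*

Condition (C.3) implies exponential tails. Under (C.1)–(C.3), the bound of Theorem 1(b) is therefore always attained by a fit whose expected size is no larger, up to $o(n)$.

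The construction adapts two classical devices. On each small block of observations, the irrelevant columns make the fitted values clip the data at a multiple of Huber's (1964) scale estimate. We then add to each column a small combination of the relevant columns. This leaves the fitted values unchanged, but makes the linear program carry out a one-step correction of the kind studied by Bickel (1975). We begin with one block.

**Proposition 4** *Let $f$ be as in Theorem 2, $0<\kappa<1$ and $\epsilon>0$. There are an integer $k$, matrices $A$ and $H$ of the same size with $k$ rows, and penalties $\lambda_j\in(0,\infty)$ with the following properties. For every $y\in\mathbb R^k$, the criterion*

$$\|y-A\theta\|_1+\sum_j\lambda_j|\theta_j| \tag{7}$$

*has a unique minimizer $\theta(y)$, which is odd and Lipschitz in $y$. For $G(y)=H\theta(y)$ and $e=(e_1,\dots,e_k)^T$, the vector $G(e)$ is square integrable, and*

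$$\|EG(e)G(e)^T-J(\kappa)I_k\|\le\epsilon,\qquad\|EG(e)\psi(e)^T-J(\kappa)I_k\|\le\epsilon,$$

$$P\{(A\theta(e))_i=e_i\}\le\kappa+\epsilon,\qquad 1\le i\le k.$$

*Proof* Put $c=F^{-1}\{(1+\kappa)/2\}$ and $\rho^2=E\min(e_1^2,c^2)<c^2$. Let $\chi$ be a continuous odd function that is constant on $[c,\infty)$. Define the Euclidean norm $|w|_*=\|w\|/(\rho\sqrt k)$, with inner product $\langle\cdot,\cdot\rangle_*$, and put $\Lambda=k\rho^2/c$.

Let the columns $w_j$ of $A$ form a finite $\delta$-net of the sphere $|w|_*=1$, where $0<\delta<1$. Let the columns of $H$ be $\chi(w_j)$, and take $\lambda_j\in[\Lambda,(1+\delta)\Lambda]$. We shall choose $\chi$ first, then $k$, and then $\delta$.

*Uniqueness.* Problem (7) minimizes a weighted $\ell_1$ norm of $v=(y-A\theta,\theta)$ subject to $(I_k,A)v=y$. All minimizers lie in one closed orthant, since otherwise a midpoint would do better. If there are several, they therefore contain an edge of the feasible polyhedron in that orthant. The direction of such an edge is a null vector of $(I_k,A)$ with minimal support. Up to scale there are finitely many of these vectors, and each has a nonzero $\theta$-part. Constancy of the criterion along an edge thus confines $(\lambda_j)$ to a finite union of hyperplanes that does not depend on $y$.

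Choose $(\lambda_j)$ outside this union. Then $\theta(y)$ is unique, and hence odd and continuous. Being a basic solution, it agrees at each $y$ with one of finitely many linear maps. It is therefore Lipschitz.

*A bound.* Put $\nu=\rho^2/(4c^2)$, and let $y_*$ be the $(\lfloor\nu k\rfloor+1)$th largest of the $|y_i|$. Comparing $\theta=\theta(y)$ with zero, and using $|A\theta|_*\le\|\theta\|_1$, gives

$$\Lambda\|\theta\|_1\le\sum_i\min\{|y_i|,|(A\theta)_i|\}\le ky_*+\sqrt{\nu k}\,\|A\theta\|\le ky_*+\tfrac12\Lambda\|\theta\|_1 .$$

Hence

$$\|\theta(y)\|_1\le2cy_*/\rho^2. \tag{8}$$

Moreover, $P(e_*>t)\le\{2P(|e_1|>t)^\nu\}^k$. By the moment condition, the variables $e_*^2$ are uniformly integrable over all large $k$.

*The limit $\delta\to0$.* Let $y$ have no zero coordinate. There is a unique $\sigma=\sigma(y)>0$ with

$$k^{-1}\sum_i\min(y_i^2/\sigma^2,c^2)=\rho^2 .$$

Put $w=[y/\sigma]_c$ and $u=w/c$, so that $|w|_*=1$ and $\|u\|_\infty\le1$. For $v\in\mathbb R^k$, the function $\Psi(v)=\|y-v\|_1+\Lambda|v|_*$ satisfies

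$$\Psi(v)-u^Ty=\{\|y-v\|_1-u^T(y-v)\}+\Lambda\{|v|_*-\langle w,v\rangle_*\}.$$

Both terms in braces are nonnegative, and both vanish at $v=\sigma w$. The second vanishes only at nonnegative multiples of $w$. The first vanishes only if $v_i=y_i$ whenever $|u_i|<1$, and there is such an $i$ because $\rho<c$. Thus $\sigma w$ is the unique minimizer of $\Psi$.

Successive approximation by the net writes any $v$ as $A\theta$ with $\|\theta\|_1\le|v|_*/(1-\delta)$. For $\theta=\theta(y)$, it follows that

$$\Psi(A\theta)\le\|y-A\theta\|_1+\Lambda\|\theta\|_1\le\|y-\sigma w\|_1+\frac{1+\delta}{1-\delta}\Lambda\sigma .$$

As $\delta\to0$, we obtain $A\theta\to\sigma w$ and $\|\theta\|_1\to\sigma$. Consequently,

$$\sum_j|\theta_j|\,|\operatorname{sgn}(\theta_j)w_j-w|_*^2=2\|\theta\|_1-2\langle A\theta,w\rangle_*\to0 .$$

Since $\chi$ is odd, bounded and continuous,

$$G(y)\to G^0(y):=\sigma\chi(w)=\sigma\chi(y/\sigma).$$

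By (8), $G(e)\to G^0(e)$ in $L^2$ for each large $k$. The convergence $A\theta\to\sigma w$ also gives

$$\limsup_{\delta\to0}P\{(A\theta(e))_i=e_i\}\le P\{|e_1|\le c\sigma(e)\}.$$

*The limit $k\to\infty$.* By symmetry under sign changes and permutations, $EG^0(e)G^0(e)^T$ and $EG^0(e)\psi(e)^T$ are multiples of $I_k$. The law of large numbers gives $\sigma(e)\to1$, and $\sigma$ inherits the bound (8). The two multiples therefore tend to $E\chi(e_1)^2$ and $E\chi(e_1)\psi(e_1)$, while $P\{|e_1|\le c\sigma(e)\}\to\kappa$.

Finally, $\chi$ can be taken arbitrarily close to $\psi_{-c,c}$ in $L^2(F)$, and $E\psi_{-c,c}^2=E\psi_{-c,c}\psi=J(\kappa)$. □

*Proof of Theorem 2* Fix a small $\epsilon>0$. By (6), $J$ is continuous. Round the $\kappa_{ni}$ to a finite subset of $(0,1)$, changing both $\kappa_{ni}$ and $J(\kappa_{ni})$ by at most $\epsilon$. Divide the indices with a given rounded value into blocks $B$ of the size supplied by Proposition 4. The $O(1)$ remaining indices become singleton blocks with no columns and $G_B=0$. There are finitely many types of block.

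Let $\bar A$ and $\bar H$ be the resulting block diagonal matrices, which have $O(n)$ columns. Put

$$\Gamma_n=\sum_BX_B^TE\{G_B(e_B)\psi(e_B)^T\}X_B,\qquad\Omega_n=\sum_BX_B^TE\{G_B(e_B)G_B(e_B)^T\}X_B .$$

Both $\Gamma_n/n$ and $\Omega_n/n$ are within $2\epsilon\|V\|+o(1)$ of the positive definite matrix $M$. Use the block penalties, and define

$$Z=\bar A-X\Gamma_n^{-1}X^T\bar H .$$

With $b=\beta-\Gamma_n^{-1}X^T\bar H\theta$, we have $X\beta+Z\theta=Xb+\bar A\theta$. Let $N_B(y)$ be the minimum of (7) for block $B$; it is a norm in $y$. The fit then satisfies

$$\hat\beta=\hat b+\Gamma_n^{-1}\sum_BX_B^TG_B(Y_B-X_B\hat b), \tag{9}$$

where $\hat b$ minimizes $\sum_BN_B(Y_B-X_Bb)$.

We first show that $\hat b-\beta_0=O_p(n^{-1/2})$. For a unit vector $v$ and $y\perp v$ with $\|y\|\le1$, put $\phi(t)=N_B(y+tv)$. Since $N_B$ is a norm, there are $R>1$ and $c_0>0$, independent of $v$ and $y$, such that $\phi'\ge c_0$ to the right of $R-1$ and $\phi'\le-c_0$ to the left of $1-R$. For $0<\tau\le1$, therefore,

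$$\int_{-R}^R\{\phi(t+\tau)+\phi(t-\tau)-2\phi(t)\}\,\mathrm dt\ge2c_0\tau^2 .$$

The integrand is nonnegative, and the density of $e_B$ is symmetric and bounded below on compact sets. Integration over $y$ gives, for some $c_1>0$,

$$E\{N_B(e_B-u)-N_B(e_B)\}\ge c_1\|u\|^2,\qquad\|u\|\le1 .$$

Let $Q_n(t)=\sum_B\{N_B(e_B-X_Bt/\sqrt n)-N_B(e_B)\}$. Then $EQ_n(t)\ge c_2L^2$ on $\|t\|=L$ for large $n$, with $c_2>0$ independent of $L$. Each summand is $O(n^{-1/2})$-Lipschitz in $t$, so Hoeffding's inequality and chaining in $\mathbb R^s$ give

$$E\sup_{\|t\|\le L}|Q_n(t)-EQ_n(t)|\le CL .$$

Taking $L$ large and using convexity proves the asserted rate.

Next, $G_B$ is Lipschitz, and integration by parts shows that $u\mapsto EG_B(e_B+u)$ has derivative $EG_B(e_B)\psi(e_B)^T$ at zero. For each fixed $t$, it follows that

$$n^{-1/2}\sum_BX_B^T\{G_B(e_B-X_Bt/\sqrt n)-G_B(e_B)\}=-n^{-1}\Gamma_nt+o_p(1),$$

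because the left side has variance $O(1/n)$. The left side and $\Gamma_nt/n$ are Lipschitz in $t$ uniformly in $n$, so the expansion is uniform on bounded sets. Substitution in (9) cancels $\hat b-\beta_0$ and leaves

$$\sqrt n(\hat\beta-\beta_0)=\sqrt n\,\Gamma_n^{-1}\sum_BX_B^TG_B(e_B)+o_p(1).$$

The summands are independent, and are centered because $G_B$ is odd. By Lindeberg's theorem, the sum is asymptotically normal with covariance $n\Gamma_n^{-1}\Omega_n(\Gamma_n^{-1})^T=M^{-1}+O(\epsilon)+o(1)$.

Residual $i\in B$ vanishes exactly when $e_B-X_B(\hat b-\beta_0)$ lies in the closed set $\{y:(A\theta(y))_i=y_i\}$. Only finitely many such sets occur, and $\hat b\to\beta_0$ in probability. Propositions 1(iii) and 4 therefore give

$$Ed\le\sum_i\kappa_{ni}+2\epsilon n+o(n).$$

Now let $\epsilon$ tend to zero so slowly that all the remainders still vanish and at most $q_n$ columns are used. Any further columns receive infinite penalty. □

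Following the model error criterion of Xu and Ying (2010), but counting only the relevant coefficients, define the relative model error of a limit $W$ of $\sqrt n(\hat\beta-\beta_0)$ by

$$\mathrm{RME}=4f(0)^2\,E(W^TVW)/s .$$

The oracle has $\mathrm{RME}=1$. The next result covers location models, two-level factorial designs and balanced one-way layouts.

**Corollary 1** *Assume* (C.1)–(C.3) *and $x_i^TV^{-1}x_i=s$ for all $i$, and let $0\le\kappa\le1$. Consider all nonrandom sequences of irrelevant covariates and penalties for which $\sqrt n(\hat\beta-\beta_0)$ converges in distribution and $\limsup Ed/n\le\kappa$. Among these,*

$$\min\mathrm{RME}=J(0)/J(\kappa).$$

*Proof* Pass to a subsequence along which $M_n/n\to M$. Since $J$ is continuous, nondecreasing and concave, $\operatorname{tr}(V^{-1}M)\le sJ(\kappa)$. Theorem 1(b) gives

$$E(W^TVW)\ge\operatorname{tr}(VM^{-1})\ge\frac{s^2}{\operatorname{tr}(V^{-1}M)}\ge\frac s{J(\kappa)}.$$

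Theorem 2 with $\kappa_{ni}=\kappa$ gives equality. □

## 4 Sparse fits and unpenalized fits

### 4.1 Optimality of the oracle

For sparse fits we need no symmetry or shape condition, and the penalties may be adaptive. As usual, an estimator $\tilde\beta$ is *regular* if, for every $t$, the law of $\sqrt n(\tilde\beta-\beta_0)-t$ under the parameter $\beta_0+t/\sqrt n$ has a limit not depending on $t$. The error law is held fixed. By Proposition 1(iv), a single fit with nonrandom penalties is regular whenever $\sqrt n(\hat\beta-\beta_0)$ converges in distribution.

**Theorem 3** *(Convolution) Assume* (C.1)–(C.2) *and $E|e_1|<\infty$. Consider a $K$-stage procedure with $K$ fixed. Suppose that every stage has $\max_j\mu_j=o_p(n)$ and satisfies one of the following:*

(a) *its penalties are nonrandom and $d=o_p(n)$;*

(b) *$d\{1+\log(p/d)\}=o_p(n)$, the left side being zero when $d=0$.*

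*Let $\tilde\beta$ be any regular estimator that is a function of $T$. Then $\sqrt n(\hat\beta^{\rm or}-\beta_0)$ and $\sqrt n(\tilde\beta-\hat\beta^{\rm or})$ converge jointly in distribution to independent limits.*

The proof uses two standard facts. Put

$$\Delta_n=n^{-1/2}\sum_ix_i\psi(e_i),\qquad S_n=2f(0)\,n^{-1/2}\sum_ix_i\operatorname{sgn}(e_i),\qquad M_0=4f(0)^2V.$$

Under (C.1)–(C.2), the log likelihood ratio of $\beta_0+t/\sqrt n$ to $\beta_0$ is $t^T\Delta_n-\mathcal I\,t^TVt/2+o_p(1)$ (Hájek and Šidák 1967). Also, $\sqrt n(\hat\beta^{\rm or}-\beta_0)=M_0^{-1}S_n+o_p(1)$ (Pollard 1991).

*Proof* We first show that, at each stage,

$$n^{-1}\sum_iP(|m_i|>\epsilon)\to0\qquad\text{for every }\epsilon>0. \tag{10}$$

Let $Q(v)=\sum_i(|e_i-v_i|-|e_i|)$ and $g(t)=E(|e_1-t|-|e_1|)$. The function $g$ is convex and is positive away from zero. Comparing the fit with $(\beta_0,0)$ gives

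$$Q(m)\le\sum_j\mu_j|\beta_{0j}|. \tag{11}$$

In case (a), put $m_i^0=\max\{a_i,\min(0,b_i)\}$, which is independent of $e_i$. The function $\min(F,\bar F)$ is integrable, and $f$ is bounded below on compact sets. So for every $\delta>0$,

$$E(|m_i-m_i^0|\mid e_{-i})=\int_{a_i}^{b_i}\min(F,\bar F)\le\delta+C_\delta\{F(b_i)-F(a_i)\}.$$

Since $d\le n$, we have $Ed=o(n)$, and hence $\sum_iE|m_i-m_i^0|=o(n)$. By (11),

$$\sum_iEg(m_i^0)=EQ(m^0)\le EQ(m)+o(n)\le o(n),$$

and (10) follows.

In case (b), with probability tending to one, $m$ lies in one of $\exp\{o(n)\}$ nonrandom subspaces of dimension $o(n)$, each spanned by $X$ and some columns of $Z$. Given $\epsilon>0$, convexity of $g$ provides $\delta>0$ such that $EQ(v)\ge5\delta n$ whenever $\|v\|_1=\epsilon n$. Choose $L$ with $2E(|e_1|-L)_+<\delta$, and define $\bar Q$ like $Q$ with $[e_i]_L$ in place of $e_i$. Then $\sup|Q-\bar Q|\le\delta n$ with probability tending to one. For $\|v\|_1=\epsilon n$, we have $E\bar Q(v)\ge4\delta n$, and Hoeffding's inequality gives

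$$P\{\bar Q(v)<3\delta n\}\le\exp\{-\delta^2n/(8L^2)\}.$$

The spheres $\|v\|_1=\epsilon n$ in these subspaces have $\ell_1$ nets of mesh $\delta n$ with $\exp\{o(n)\}$ points in all. With probability tending to one, $Q\ge\delta n$ on all the spheres, and by convexity also outside them within the subspaces. Now (11) gives $\|m\|_1=o_p(n)$, which proves (10).

If $|e_i|>\epsilon$ and $|m_i^{(r)}|\le\epsilon$ for all $r$, then $C_i$ is a half-line with endpoint in $[-\epsilon,\epsilon]$. The variables $E\{\psi(e_i)^2\mid T\}$ are uniformly integrable. Therefore (10) implies

$$n^{-1}\sum_iE\{\xi_i-2f(0)\operatorname{sgn}(e_i)\}^2\to0, \tag{12}$$

$$n^{-1}\sum_iE\big|\operatorname{Var}\{\psi(e_i)\mid T\}-\operatorname{Var}\{\psi(e_i)\mid\operatorname{sgn}(e_i)\}\big|\to0. \tag{13}$$

By Proposition 2, the differences in (12) are centered and uncorrelated. Hence $E(\Delta_n\mid T)=S_n+o_p(1)$.

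Given $T$, the remainder $R_n=\Delta_n-E(\Delta_n\mid T)$ is a sum of independent centered vectors. By (13), its conditional covariance tends in probability to $\mathcal IV-M_0$. Uniform integrability gives the conditional Lindeberg condition in probability. Put $W_n=\sqrt n(\tilde\beta-\beta_0)$. In every subsequential limit $(W,S,R)$ of $(W_n,S_n,R_n)$, the vector $R$ is thus $N(0,\mathcal IV-M_0)$ and independent of $(W,S)$.

We finish with the usual characteristic function proof of Hájek's (1970) theorem. Apply Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), integrate out $R$, and use regularity. This gives

$$E\exp(\mathrm iu^TW+t^TS)=\exp(\mathrm iu^Tt+t^TM_0t/2)\,E\exp(\mathrm iu^TW).$$

Both sides are entire in $t$. Substituting $t=\mathrm iM_0^{-1}(v-u)$ yields

$$E\exp\{\mathrm iu^T(W-M_0^{-1}S)+\mathrm iv^TM_0^{-1}S\}=\exp\big(\tfrac12u^TM_0^{-1}u-\tfrac12v^TM_0^{-1}v\big)E\exp(\mathrm iu^TW). \tag{14}$$

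The right side factorizes in $u$ and $v$, and does not depend on the subsequence. □

*Remark 1* Condition (a) allows any number of candidates and any number $o(n)$ of false selections. Condition (b) is automatic when $p=o(n)$. In that range, the theorem applies to the two-stage weights of Xu and Ying (2010) with nonrandom tuning constants and standard errors, provided that the relevant penalties are $o_p(n)$ and the estimator is regular.

*Remark 2* For adaptive penalties, (b) cannot be weakened to $d=o_p(n)$. In the location model, let $Z$ contain all $2^n$ sign vectors, and let the first stage compute the median. At the second stage, leave unpenalized the intercept and the column that equals $+1$ exactly at the positive residuals, and delete the other columns. Then $d=2$, and $\hat\beta$ is the average of the two sample quartiles. Under standard normal errors, its asymptotic variance is $1/[8f\{F^{-1}(3/4)\}^2]\approx1.238$, against the oracle's $1.571$.

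### 4.2 Efficiency without a penalty

With $\kappa_{ni}=1$, Theorem 2 makes (2) fully efficient for every symmetric law satisfying (C.1) with a moment of some positive order. This includes the Cauchy law. The penalty is essential for this.

**Theorem 4** *Assume* (C.1)–(C.2) *and $E|e_1|<\infty$, and let the first column of $X$ consist of ones. There is a nonrandom sequence $Z$ for which the unpenalized fit satisfies*

$$\sqrt n(\hat\beta-\beta_0)\to N\{0,(\mathcal IV)^{-1}\}$$

*if and only if $f$ is normal or double exponential.*

*Proof* For the double exponential law, take $q=0$. For the normal law, let the columns of $Z$ be a basis of the orthogonal complement of those of $X$.

Conversely, suppose that the stated limit holds. If $q/n\to0$ along a subsequence, Theorem 3 gives $\mathcal I\le4f(0)^2$. But

$$E\{\psi(e_1)-2f(0)\operatorname{sgn}(e_1)\}^2=\mathcal I-4f(0)^2 .$$

So $\psi=2f(0)\operatorname{sgn}$ almost everywhere, and $f$ is double exponential.

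Now suppose that $\liminf q/n>0$. Put $W_n=\sqrt n(\hat\beta-\beta_0)$. The calculation leading to (14), with $(\Delta_n,\mathcal IV)$ in place of $(S_n,M_0)$ and no remainder $R_n$, shows that

$$\Delta_n=\mathcal IVW_n+o_p(1). \tag{15}$$

Let $\Pi$ be the orthogonal projection onto the column space of $Z$. Let $\gamma$ be a $C^1$ function with compact support and $E\gamma(e_1)=0$, and put $\zeta=\psi\gamma-\gamma'$, which also has mean zero. Define

$$U_n=n^{-1/2}\Big\{\sum_i\Pi_{ii}\zeta(e_i)+\sum_{i\ne j}\Pi_{ij}\psi(e_i)\gamma(e_j)\Big\}.$$

Since $\sum_{i,j}\Pi_{ij}^2=q\le n$, the sequence $U_n$ is bounded in $L^2$. The first coordinate $\Delta_{n1}=n^{-1/2}\sum_i\psi(e_i)$ satisfies

$$E(\Delta_{n1}U_n)=(q/n)\,E\psi(e_1)\zeta(e_1). \tag{16}$$

With no penalty, $W_n$ is unchanged when $e$ is shifted along a column of $\Pi$. For bounded measurable $\varphi$, apply (4) to $\varphi(W_n)\gamma(e_j)$, with $v$ the $j$th column of $\Pi$, and sum over $j$. The result is $E\{\varphi(W_n)U_n\}=0$.

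Take $\varphi(w)=[(\mathcal IVw)_1]_L$. By (15) and the uniform integrability of $\Delta_{n1}^2$,

$$\lim_{L\to\infty}\limsup_{n\to\infty}E\{\varphi(W_n)-\Delta_{n1}\}^2=0 .$$

Hence (16) tends to zero, and $E\psi\zeta=0$.

It follows that there is a constant $c$ with $E\psi(\psi\gamma-\gamma')=cE\gamma$ for every compactly supported $C^1$ function $\gamma$. By mollification, this extends to compactly supported absolutely continuous $\gamma$ with $\gamma'\in L^2$. Taking $\gamma=\phi/f$, with $\phi$ smooth and compactly supported, gives $-\int\psi\phi'=c\int\phi$. Thus $\psi$ is affine and $f$ is normal. □

## 5 Examples

For standard normal errors, $(\log h)'(t)=h(t)-t$ is the mean residual life. It is positive and decreasing, so (C.3) holds. With $c=F^{-1}\{(1+\kappa)/2\}$,

$$J(\kappa)=\kappa-2cf(c)+\frac{4f(c)^2}{1-\kappa}.$$

For logistic errors, $h=F$, so (C.3) holds again. Here $\ell(t)=t^3/3$, and the minimum in Corollary 1 is $3/\{4-(1-\kappa)^3\}$.

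The double exponential law does not satisfy (C.3). However, $\mathcal I=4f(0)^2$, so $J=\bar J$ is constant and the conclusion of Corollary 1 still holds.

**Table 1** Smallest relative model error with equal leverages and $\limsup Ed/n\le\kappa$

| Error law | $\kappa=0$ | $0.10$ | $0.25$ | $0.50$ | $0.75$ | $1$ |
|---|---|---|---|---|---|---|
| Normal | 1 | 0.914 | 0.821 | 0.724 | 0.667 | 0.637 |
| Logistic | 1 | 0.917 | 0.838 | 0.774 | 0.753 | 0.750 |
| Double exponential | 1 | 1 | 1 | 1 | 1 | 1 |

The bound is also informative in small samples. For the median of three standard normal observations, (3) gives $0.410$, while the exact variance is $1-\sqrt3/\pi\approx0.449$. For the interpolating fit of Sect. 1 under normal errors, Theorem 1(a) is an equality for every $n$.

## 6 Discussion

A penalized $L_1$ fit with $d$ nonzero coefficients reads $d$ responses exactly, and learns of the others only on which side of the fit they lie. The information in this censored sample bounds the precision of the fit. Under (C.3), the bound can be reached. Under the conditions of Theorem 3, the oracle is the right benchmark for sparse procedures, whether or not they select the correct model.

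The covariates in Theorem 2 establish sharpness and are not proposed for data analysis. They depend on $f$, and the gain concerns the relevant coefficients, not predictions that use $\hat\theta$. Our lower bounds do not cover tuning rules that use the magnitudes of the residuals, such as BIC, because such rules see more than $T$.

We have not determined the exact trade-off at intermediate model sizes when $\bar J\ne J$. Nor do we know whether $q=O(n)$ suffices to attain the bound exactly, although the proof of Theorem 2 shows that it suffices to come within any fixed distance of it.
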